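# Logistic Regression Regret with Binary Features: What Do Large Weights Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the regret of online logistic regression depends on the weight bound $B$ when the features are binary. Suppose that each example has at most $s$ of its $d$ features active, so that there are $N=\sum_{j\le s}\binom dj$ possible examples. We show that for $B\ge1$ the minimax regret over $T$ rounds is
$$\frac d2\log\frac Td+d\log M,\qquad M=\min\{B\sqrt s,\;N/d\}.$$
The error is $O(d\log\log M)$, uniformly in all parameters, once $T/d$ exceeds a fixed power of $\log M$. Thus the cost of large weights saturates, which does not happen for real features. Unbounded weights cost $(s-1)d\log d$ for fixed $s$, and $d^2\log2$ on the full Boolean cube. If the examples are known in advance and $T\ge dM$, the cost is halved, to $\frac d2\log M$. For $1\le B\le 2^d/d^{3/2}$, these results also close the $L_\infty$ gap in Shamir (2020): the upper bound $\frac d2\log(B^2T)$ is attained by binary features, but by no fixed design.

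## 1. Introduction

In many applications of logistic regression, such as click prediction, features are indicators of attributes, and only a few are active in each example. A prediction is formed by adding the weights of the active features. The quality of an online algorithm is measured by its *regret*, the amount by which its cumulative loss exceeds that of the best weight vector in a set $\Theta$.

Shamir (2020) studied this problem for features in $[-1,1]^d$, as a generalization of the binary case. For weights in $[-B,B]^d$, he proved an upper bound of about $\frac d2\log(B^2T)$ and a lower bound of about $\frac d2\log(\gamma T/d)$, where $\gamma=B/\log T$.

The dependence on $B$ in that lower bound comes from one feature that takes the fractional values $i/\gamma$. The construction therefore leaves the binary setting that motivated it. For a single binary feature, $B$ is in fact irrelevant: the regret is $\frac12\log T+O(1)$ even with an unbounded weight. Do large weights cost anything when all features are binary, and if so, how much? We answer this question for every sparsity level.

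**Paper Outline:** Section 2 summarizes the results and Section 3 reviews earlier work. Section 4 defines the problem, and Section 5 collects three tools. Lower bounds appear in Section 6 and upper bounds in Section 7. Proofs are in the appendices.

## 2. Summary of Contributions and Methods

Let $R_T$ be the minimax regret, and let $F_T$ be the minimax regret for the worst example sequence that is known in advance (a *fixed design*). Put
$$M=\min\{B\sqrt s,N/d\},\quad M_T=\min\{M,T/d\},\quad \Lambda=3+\log M,\quad \Lambda_T=3+\log M_T .$$
Theorems 4 and 6 give, with absolute constants in the error terms,
$$R_T=\frac d2\log\frac Td+d\log M+O(d\log\Lambda)\qquad(T\ge d\Lambda^5),\tag{1}$$
$$F_T=\frac d2\log\frac Td+\frac d2\log M_T+O(d\log\Lambda_T)\qquad(T\ge d).\tag{2}$$
Both hold for the $L_\rho$ ball of radius $Bd^{1/\rho}$, for every $\rho\in[1,\infty]$ and $B\in[1,\infty]$. The main consequences are the following.

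- Up to the threshold $B=N/(d\sqrt s)$, binary examples are as hard as arbitrary real examples of Euclidean norm $\sqrt s$.
- Beyond this threshold the weight bound can be dropped, at no cost outside the error term.
- For $T\ge dM$, knowing the examples in advance halves the cost of the weights, on both sides of the threshold.
- As $M\to\infty$, the error in (1) is $o(d\log M)$ already for $T=\omega(d\log M)$. This range is essentially the largest possible, because $R_T\le T\log2$.

**Table 1: The leading term added to $\frac d2\log(T/d)$ for long horizons**

| Regime | Sequential examples | Fixed design |
|---|---|---|
| $s=1$, any $B$ | $O(d)$ | $O(d)$ |
| $B\sqrt s\le N/d$ | $d\log(B\sqrt s)$ | $\frac d2\log(B\sqrt s)$ |
| $B=\infty$, fixed $s\ge2$ | $(s-1)d\log d$ | $\frac{s-1}2d\log d$ |
| $B=\infty$, $s=d$ | $d^2\log2$ | $\frac12d^2\log2$ |

**Table 2: Leading terms for $\|x_t\|_\infty\le1$, $\|\theta\|_\infty\le B$ and $1\le B\le2^d/d^{3/2}$**

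| Setting | Shamir (2020) | This paper (binary or real features) |
|---|---|---|
| Sequential, $T\ge d\Lambda^5$ | between $\frac d2\log\frac{\gamma T}d$ and $\frac d2\log(B^2T)$ | $\frac d2\log(B^2T)$ |
| Fixed design, $T\ge Bd^{3/2}$ | the same bounds | $\frac d2\log\frac{BT}{\sqrt d}$ |

Most of the work is in the lower bound. With large weights, an example gives fine information about $\theta$ only if its active weights nearly cancel. The adversary must find $d$ such subsets, with a large determinant, using subsets as its only queries. At the threshold, only about $d$ of the $N$ subsets nearly cancel. We first locate $\theta$ by a multiscale search, and then obtain the subsets from a vertex of a linear program.

## 3. Related Work

Kakade and Ng (2005) showed that Bayesian mixtures have logarithmic regret for logistic regression. Their bounds were extended by Foster et al. (2018), Shamir (2020) and Wu et al. (2022). For real features of unit norm and weights of Euclidean norm at most $r$, Foster et al. proved a lower bound of order $d\log(r/(\sqrt d\log T))$. It relies on binary search over real feature values and does not identify the leading constant.

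More precise results are known for fixed designs. For fixed $d$ and finitely many distinct examples, Jacquet, Shamir and Szpankowski (2021) obtained the expansion $\frac d2\log(T/2\pi)+C_d+o(1)$, where $C_d$ depends on the design. Qian, Rakhlin and Zhivotovskiy (2024) and Drmota et al. (2026a) obtained $O(d\log T)$ bounds for unbounded weights. Chardon, Pathak and Zhivotovskiy (2026) proved the sharp bound $d\log(eT/d)$.

The closest result to (2) is by Drmota, Jacquet and Szpankowski (2026b). For fixed $d\ge2$, examples uniform in a ball, and weights of norm at most $r\le T/\log^{4.5}T$, they find the average fixed design regret $\frac d2\log T+\frac{d-2}2\log r+O(\log\log T)$. So the coefficient $d/2$ was already visible for that random design. Formula (2) concerns the worst design, holds for binary features, and is uniform in $d$. We know of no earlier counterpart of (1).

The term $d^2\log2$ matches the logarithm of the number of Boolean threshold functions (Zuev, 1989), for which the optimal mistake bound is $\Theta(d^2)$ (Maass and Turán, 1994). That count alone does not give (1), in which the weights may be bounded and the horizon may be far smaller than $2^d$.

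Our proofs borrow several ideas.

- Querying in shrinking slabs comes from margin-based active learning (Balcan et al., 2007), and estimation from dithered signs comes from one-bit sensing (Baraniuk et al., 2017).
- We reveal a Gaussian vector gradually, as in stochastic localization (Eldan, 2013).
- Second moments for cancelling subset sums are familiar from number partitioning (Borgs et al., 2001).
- Passing to a vertex is classical in threshold logic (Muroga, 1971). Our two auxiliary coordinates are analogous to the coordinate that Shamir (2020) sets aside.
- The fixed design upper bounds use Minty's (1962) parametrization and an $\varepsilon$-net argument (Haussler and Welzl, 1987).

## 4. Problem Formulation, Notation and Definitions

Let $1\le s\le d$, $\mathcal X_s=\{x\in\{0,1\}^d:\|x\|_1\le s\}$ and $N=|\mathcal X_s|$. Fix $B\in[1,\infty]$ and any set $\Theta$ with
$$[-B,B]^d\subseteq\Theta\subseteq\{\theta:\|\theta\|_1\le dB\}.$$
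For $B=\infty$ this means $\Theta=\mathbb R^d$.

At round $t$, an algorithm $\mathcal A$ observes $x_t\in\mathcal X_s$, assigns probabilities to the labels $\pm1$, and then observes $y_t$. Let $\mathcal A(y^T|x^T)$ be the product of the probabilities it assigns to the observed labels. With $\sigma(z)=1/(1+e^{-z})$ and $p_\theta(y^T|x^T)=\prod_t\sigma(y_t\,x_t\cdot\theta)$, define
$$R_T=\inf_{\mathcal A}\max_{x^T,y^T}\log\frac{\sup_{\theta\in\Theta}p_\theta(y^T|x^T)}{\mathcal A(y^T|x^T)} .$$
The fixed design regret $F_T\le R_T$ is defined by moving the maximum over $x^T$ outside the infimum. By Shtarkov (1987),
$$F_T=\max_{x^T}\log\sum_{y^T}\sup_{\theta\in\Theta}p_\theta(y^T|x^T).\tag{3}$$

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 5. Useful Methods

The lemmas of this section are proved in Appendix A.

### 5.1 Lower Bounds from Trees

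A *design tree* $\mathcal T$ is a finite binary tree with an example at each internal node and the labels $\pm1$ on the two outgoing edges. Each leaf determines a sequence of labelled examples. Put
$$S(\mathcal T)=\sum_{\text{leaves}}\ \sup_{\theta\in\Theta}p_\theta(\text{leaf}).$$
The first lemma is a standard extension of (3).

**Lemma 1.** (a) If $\mathcal T$ has depth at most $T$, then $R_T\ge\log S(\mathcal T)$.

(b) If $\mathcal T$ uses at most $n$ distinct examples, each at most $q$ times on any path, and $nq\le T$, then $F_T\ge\log S(\mathcal T)$.

The second lemma measures the gain from repeating a basis.

**Lemma 2.** Let $A$ be an invertible $d\times d$ matrix, and let the design consist of $q\ge1$ copies of each row of $A$. For every nonempty measurable $U\subseteq\mathbb R^d$,
$$\sum_y\sup_{\theta\in U}p_\theta(y)\ge\Big(\frac{\sqrt q}{24}\Big)^d|\det A|\int_Ue^{-\|A\theta\|_1}\,d\theta .$$

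Taking $A=I$, $U=[-1,1]^d$ and $q=\lfloor T/d\rfloor$ recovers the familiar bound
$$R_T\ge F_T\ge\frac d2\log\frac Td-Cd\qquad(T\ge d).\tag{4}$$

### 5.2 A Piecewise Linear Loss for Upper Bounds

Let $\psi(z)=\log(1+e^z)$, so that the loss at $z=x\cdot\theta$ is $\psi(z)-z\mathbf 1\{y=1\}$. Let $h_2$ be the binary entropy. For an integer $K\ge1$, put
$$p_l=\sin^2\frac{l\pi}{2K},\qquad\psi_K(z)=\max_{0\le l\le K}\{p_lz+h_2(p_l)\}.$$
This convex function has $K$ breakpoints $\kappa_1<\dots<\kappa_K$, which we call *knots*. A knot $\kappa$ *separates* $z$ and $z'$ if $z-\kappa$ and $z'-\kappa$ have different signs in $\{-,0,+\}$.

**Lemma 3.** (a) $\max\{0,z\}\le\psi_K(z)\le\psi(z)\le\psi_K(z)+\pi^2/K^2$.

(b) Let $K\ge4$. Suppose exactly $j$ knots separate $z$ and $z'$, and neither $\kappa_1$ nor $\kappa_K$ is among them. If $p$ and $p'$ are subgradients of $\psi_K$ at $z$ and $z'$, then
$$(z-z')(p-p')\le Cj^2\log(2+j)/K^2 .$$

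## 6. Regret Lower Bounds

**Theorem 4.** For all $1\le s\le d\le T$ and $B\in[1,\infty]$,
$$R_T\ge\frac d2\log\frac Td+d\log M-Cd\Big[\log\Lambda+\Lambda\Big(\frac{d\Lambda}T\Big)^{1/4}\Big],$$
$$F_T\ge\frac d2\log\frac Td+\frac d2\log M_T-Cd\log\Lambda_T .$$

Both bounds come from one tree.

**Proposition 5.** There is an absolute constant $M_0$ with the following property. Let $2\le s\le d$, $B\ge1$ and $\Theta=[-B,B]^d$, and suppose that $M=B\sqrt s$ lies in $[M_0,N/d]$. Let $1/\Lambda\le\eta\le1/20$, and let $q\ge1$ be an integer. Then there is a design tree $\mathcal T$ over $\mathcal X_s$ such that:

1. its depth is at most $d(40\Lambda\eta^{-4}+q)$;
2. it uses at most $dM/2$ distinct examples, each at most $q+1$ times on any path;
3. $\log S(\mathcal T)\ge d\log M+\frac d2\log q-Cd(\log\Lambda+\eta\Lambda)$.

The proposition explains the factor of two. A sequential adversary spends a short time finding $d$ informative examples, and then repeats each about $T/d$ times. A fixed design has to repeat all of the roughly $dM$ candidates, so it can only afford $q\approx T/(dM)$.

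The tree is built in three steps. The first is a search for a Gaussian weight vector. Each stage queries examples nearly orthogonal to the current estimate, and the answers determine the error in all but an $O(\eta)$ fraction of the directions. The adversary guesses the rest. A change of measure shows that nearly $M^d$ leaves survive the guessing.

In the second step, we consider the polyhedron of weights that fit a leaf with a margin. A volume argument finds a vertex of small norm whose tight constraints have a large determinant. In the third step, we repeat the $d$ examples that define this vertex. The proofs are in Appendix B.

## 7. Regret Upper Bounds

**Theorem 6.** For all $1\le s\le d\le T$ and $B\in[1,\infty]$,
$$R_T\le\frac d2\log\frac Td+d\log M+Cd,\qquad F_T\le\frac d2\log\frac Td+\frac d2\log M_T+Cd\log\Lambda_T .$$
The first bound is achieved by a Bayesian mixture. For $B<\infty$ and arbitrary real examples with $\|x_t\|_2\le\sqrt s$, both bounds hold with $B\sqrt s$ in place of $M$ and $M_T$, and with error term $Cd$.

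Theorems 4 and 6 give (1) and (2). Together with the statement on real examples, the case $s=d$ gives Table 2.

The bound on $R_T$ in terms of $B\sqrt s$ is the variational argument of Kakade and Ng (2005). For the bound in terms of $N/d$, we mix over a grid adapted to the feature set: the vertices of the hyperplanes $\{x\cdot\theta=\kappa_l\}$. The piecewise linear loss is always minimized at such a vertex. For $F_T$, we group label sequences so that one weight vector serves a whole group. The proofs are in Appendix C.

## 8. Conclusions

With binary features, the range of the weights costs $\log(B\sqrt s)$ per parameter until this reaches $\log(N/d)$, and nothing more after that. For long horizons, half of this cost is due to not knowing the examples in advance. We have not determined whether the $d\log\Lambda$ error can be reduced to $O(d)$. We also have not treated $B<1$, or efficient implementation of the mixture over vertices.

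## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** (a) The probabilities that $\mathcal A$ gives to the leaves sum to one, so its regret at some leaf is at least $\log S(\mathcal T)$. Fill the remaining rounds with $x=0$ and a label to which $\mathcal A$ gives probability at most $1/2$. This does not decrease the regret.

(b) Take a fixed design with $q$ copies of each example, padded with zeros. Map each label sequence $y$ to a leaf by walking down the tree, always reading the next unused copy of the requested example. Then $p_\theta(\text{leaf})=\sum_{y\mapsto\text{leaf}}p_\theta(y)$. Hence $S(\mathcal T)\le\sum_y\sup_\theta p_\theta(y)$. ∎

**Proof of Lemma 2.** Let $z=A\theta$, and let $P_z$ be the product binomial law of the vector $\mathbf k\in\{0,\dots,q\}^d$ that counts positive labels. The left side equals $\sum_{\mathbf k}\sup_{z\in AU}P_z(\mathbf k)$.

For $d\nu=\prod_i\sigma'(z_i)\,dz$, the beta integral gives $\int P_z(\mathbf k)\,d\nu=(q+1)^{-d}$. Therefore
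$$\sup_{z\in AU}P_z(\mathbf k)\ge(q+1)^d\int_{AU}P_z(\mathbf k)^2\,d\nu .$$
By Chebyshev's inequality, each binomial puts mass at least $3/4$ on at most $3\sqrt q$ values. Thus $\sum_{\mathbf k}P_z(\mathbf k)^2\ge(6\sqrt q)^{-d}$. Sum over $\mathbf k$, use $\sigma'(z)\ge e^{-|z|}/4$, and change variables. ∎

**Proof of Lemma 3.** (a) The lines $l=0$ and $l=K$ give the first inequality. The second follows from the identity
$$\psi(z)-pz-h_2(p)=D(p\|\sigma(z)),$$
where $D$ is the KL divergence. For the third, assume by symmetry that $\sigma(z)=\sin^2\phi$ with $\phi\le\pi/4$. The largest $p_l\le\sigma(z)$ satisfies $\sigma(z)-p_l\le\frac\pi{2K}\sin2\phi$. Hence
$$D(p_l\|\sigma(z))\le\frac{(\sigma(z)-p_l)^2}{\sigma(z)(1-\sigma(z))}\le\frac{\pi^2}{K^2}.$$

(b) Put $d_l=\min\{l,K+1-l\}$. Then $p_l-p_{l-1}\le Cd_l/K^2$. We also have $\kappa_{l+1}-\kappa_l\le C/d_l$. To see this, note that $\kappa_l$ is the mean of $\sigma^{-1}$ over $[p_{l-1},p_l]$. For $2\le l\le K-2$, integrate $\frac d{d\phi}\sigma^{-1}(\sin^2\phi)=4/\sin2\phi$ between the angles of $p_{l-1}$ and $p_{l+1}$. For $l=1$, use $\kappa_1\ge\log p_1-1$ and $\kappa_2\le\log(8p_1)$. The case $l=K-1$ is symmetric.

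If $j=0$, then $z=z'$ or $p=p'$. Otherwise, let the separating knots be $\kappa_{i+1},\dots,\kappa_{i+j}$. Then $z,z'\in(\kappa_i,\kappa_{i+j+1})$ and $p,p'\in[p_i,p_{i+j}]$. Since $d_{l'}\le d_l+j$ in this range, the product is at most
$$\frac C{K^2}\sum_{l=i}^{i+j}\ \sum_{l'=i+1}^{i+j}\frac{d_{l'}}{d_l}\le\frac{Cj}{K^2}\sum_{l=i}^{i+j}\Big(1+\frac j{d_l}\Big)\le\frac{Cj^2\log(2+j)}{K^2}.\qquad∎$$

## Appendix B. Proofs of Proposition 5 and Theorem 4

### B.1 Setup

We work under the hypotheses of Proposition 5, with $M_0$ sufficiently large, and write $\Xi=\log\Lambda+\eta\Lambda$.

We may assume $d\le M^4$. Otherwise, split the coordinates into blocks of sizes $d'\in[\lceil M^2\rceil,2\lceil M^2\rceil]$. Since $s\le M^2$, each block has $s\le d'\le M^4$. It also supports at least $d'(d'+1)/2\ge d'M$ examples. Concatenate the trees for the blocks. Depths, numbers of examples and values of $\log S$ all add, because $\Theta$ is a product.

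Set
$$m=d-2,\qquad k=\min\{s,\lfloor m/2\rfloor\},\qquad\mu=\lfloor M/\Lambda^2\rfloor,\qquad n=m\mu .$$
Since $M\le N\le\min\{2^d,(d+1)^s\}$, the dimension is large, and
$$k\ge\max\{2,s/3\},\qquad\log m\le4\Lambda,\qquad\Lambda\le C\min\{m,k\log m\}.$$
In particular $\eta m\ge c$.

We also have $n\le\binom mk$. This is clear if $\binom mk\ge mM$. Otherwise $2^{k-1}/k\le\binom mk/m<M$, so $s\le C\Lambda$. Then $\binom mk\ge N/(4(s+1))\ge cmM/\Lambda\ge n$.

We distinguish two cases.

- In the *dense case* $k^2\eta\ge1$, let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$.
- In the *sparse case* $k^2\eta<1$, let $\Pi=I$. Here $k^2<1/\eta\le Ck\log m$. Thus $1/\eta\le C\log^2m$, and so $m\ge\eta^{-5}\ge k^2$.

Draw a *pool* $x_1,\dots,x_n$ independently and uniformly from the vectors in $\{0,1\}^m$ with exactly $k$ ones. As examples, they are padded with two zeros. Put $u_j=\Pi x_j/\ell$, where $\ell=\|\Pi x_j\|_2\in[\sqrt{k/2},\sqrt k]$ does not depend on $j$.

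Let $H=x_1\cdot x_2$, $\lambda=\mathbb EH=k^2/m$ and $\rho=u_1\cdot u_2$. Then $\rho=(H-\lambda)/(k-\lambda)$ in the dense case, and $\rho=H/k$ in the sparse case. So $|\rho|=1$ only for equal or complementary vectors, and in all other cases
$$1-\rho^2\ge1-|\rho|\ge1/(k+1).\tag{5}$$
By Hoeffding (1963, Theorem 4), convex functions of $H$ have expectation at most that for a $\mathrm{Bin}(k,k/m)$ variable. Thus $\mathbb E(H-\lambda)^{2l}\le C(\lambda+\lambda^l)$ for $l=1,2,3$. In both cases this gives
$$\mathbb E\rho^{2l}\le C\Big(\frac1{mk^{2l-2}}+\frac1{m^l}\Big),\qquad l=1,2,3.\tag{6}$$

### B.2 Examples in a thin slab

Let $\eta^{-4}/\mu\le\varepsilon\le\eta^2$, $n_\varepsilon=\lceil m\eta^{-4}/\varepsilon\rceil\le n$ and $\Gamma=\sqrt{6\log(1/\eta)}$. Let $G$ and $Z$ be standard Gaussian vectors in $\mathbb R^m$, independent of each other and of the pool. With $p=\mathbb P(|G_1|\le\varepsilon)\in[\varepsilon/2,\varepsilon]$, define
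$$w_j=\frac{\mathbf 1\{|u_j\cdot G|\le\varepsilon\}}p,\qquad W=\frac1{n_\varepsilon}\sum_{j\le n_\varepsilon}w_ju_ju_j^\top .$$
Note that $\mathbb E\operatorname{tr}W=1$.

**Lemma 7.** (a) For an absolute constant $c_0\in(0,1]$, the expected number of eigenvalues of $W$ below $c_0\eta/m$ is at most $C\eta m$.

(b) There is an estimator $\hat Z$ with $\mathbb E\|\hat Z-Z\|_2^2\le C\eta m$ that depends only on the pool, on $G$, and on the signs
$$Y_j=\operatorname{sign}\big(u_j\cdot(G+\varepsilon Z/\Gamma)\big),\qquad j\le n_\varepsilon,\ w_j>0 .$$

**Proof.** Suppose two pool vectors have correlation $\rho$ with $|\rho|<1$. Conditioning on the first inner product with $G$ gives
$$\mathbb E[w_1w_2\mid u_1,u_2]\le(1-\rho^2)^{-1/2}.\tag{7}$$
Call a pair $(j,j')$ *degenerate* if $u_j=\pm u_{j'}$, which includes $j=j'$. The expected fraction of degenerate pairs is at most $1/n_\varepsilon+2/\binom mk\le3/n_\varepsilon$. For these pairs $\mathbb E[w_jw_{j'}\mid u_j,u_{j'}]=1/p$, and
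$$3/(n_\varepsilon p)\le6\eta^4/m.\tag{8}$$

*Part (a), dense case.* By symmetry $\mathbb Eu_1u_1^\top=\Pi/(m-1)$, so $\mathbb E\rho^2=1/(m-1)$. By (5), $(1-\rho^2)^{-1/2}\le1+\rho^2+(k+1)\rho^4$ for $|\rho|<1$. Using (6)–(8),
$$\mathbb E\Big\|W-\frac\Pi{m-1}\Big\|_F^2=\mathbb E\operatorname{tr}W^2-\frac1{m-1}\le\frac{6\eta^4}m+\mathbb E\rho^4+(k+1)\mathbb E\rho^6\le\frac{C\eta}m .$$
So the expected number of eigenvalues below $1/(2m)$ is at most $1+4m^2\cdot C\eta/m\le C\eta m$.

*Part (a), sparse case.* Let $O$ be the off-diagonal part of $W$. Then $\|O\|_F^2$ is the average over pairs of $w_jw_{j'}H(H-1)/k^2$, where $H$ is the overlap of the pair. Since $\mathbb EH(H-1)\le k^4/m^2$, (5), (7) and (8) give
$$\mathbb E\|O\|_F^2\le6\eta^4/m+Ck^{5/2}/m^2\le C\eta^3/m.\tag{9}$$

Next fix a coordinate $i$, and condition on $G_i=z$ with $z^2\le2\log(1/\eta)$. This restriction fails with probability at most $\eta$. Since $\varepsilon\sqrt k\le\eta$, the conditional mean
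$$a(z)=\mathbb E[mW_{ii}\mid z]=p^{-1}\,\mathbb P\big(|z+\mathcal N(0,k-1)|\le\varepsilon\sqrt k\big)$$
lies in $[c\eta,C]$. The conditional second moment of $mW_{ii}$ is a sum over pairs of pool vectors that both contain $i$. These are of three types.

- Equal vectors contribute at most $\frac{m^2}{k^2}\cdot\frac{2k}{mn_\varepsilon}\cdot\frac{a(z)}p\le C\eta^4$.
- Vectors that share only $i$ have conditionally independent weights. They contribute at most $a(z)^2$.
- Distinct vectors that share a further coordinate occur with probability at most $(k/m)^2k^2/m$. Each has a coordinate that the other lacks. Conditioning on all other coordinates of $G$ shows that $\mathbb E[w_jw_{j'}\mid z,x_j,x_{j'}]\le Ck$. They contribute at most $Ck^3/m\le C\eta^3$.

The conditional variance is therefore at most $C\eta^3$. By Chebyshev's inequality, $\mathbb P(W_{ii}<2c_0\eta/m)\le C\eta$ for small enough $c_0$. By (9), the expected number of eigenvalues of $O$ below $-c_0\eta/m$ is at most $C\eta m$. By the Courant–Fischer theorem, the number of eigenvalues of $W$ below $c_0\eta/m$ is at most the number of these eigenvalues plus the number of small diagonal entries. This proves (a).

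*Part (b).* Put $f(a,z)=p^{-1}\mathbf 1\{|a|\le\varepsilon\}\,(\Gamma\operatorname{sign}(a+\varepsilon z/\Gamma)-z)$. Then
$$V:=\frac\Gamma{n_\varepsilon}\sum_jw_jY_ju_j=WZ+\zeta,\qquad\zeta=\frac1{n_\varepsilon}\sum_jf(u_j\cdot G,u_j\cdot Z)\,u_j .$$
Let $\Phi(\rho)=\mathbb Ef(a,z)f(a',z')$, where $(a,a')$ and $(z,z')$ are independent pairs of standard Gaussians, each with correlation $\rho$. Then $\mathbb E\|\zeta\|_2^2$ is the expected average of $\rho\Phi(\rho)$ over pairs. Since $\mathbb Ef^2\le C\Gamma^2/p$, degenerate pairs contribute at most $C\Gamma^2\eta^4/m\le C\eta^3/m$.

Let $|\rho|<1$. On $[-\varepsilon,\varepsilon]^2$, the density of $(a,a')$ equals $(2\pi\sqrt{1-\rho^2})^{-1}$ up to a relative error of $2\varepsilon^2/(1-\rho^2)$. Direct integration gives
$$\Big|\int f(a,z)\,da\Big|=\frac{2\varepsilon}p(|z|-\Gamma)_+,\qquad\int|f(a,z)|\,da\le\frac{2\varepsilon}p(\Gamma+|z|).$$
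Therefore
$$|\Phi(\rho)|\le\frac C{\sqrt{1-\rho^2}}\Big(e^{-\Gamma^2/2}+\frac{\varepsilon^2\Gamma^2}{1-\rho^2}\Big)\le\frac{C\eta^3}{(1-\rho^2)^{3/2}}.\tag{10}$$

The Hermite expansion of $f$ writes $\Phi$ as a power series with nonnegative coefficients. Only odd powers occur, because $f(-a,-z)=-f(a,z)$. So $\Phi(\rho)/\rho$ increases with $|\rho|$. Applying (10) at $\max\{|\rho|,1/2\}$, and then (5), gives
$$\rho\Phi(\rho)\le C\eta^3\rho^2(1-\rho^2)^{-3/2}\le C\eta^3(\rho^2+k^{3/2}\rho^6).$$
By (6), $\mathbb E\|\zeta\|_2^2\le C\eta^3/m$.

Let $W^\dagger$ invert $W$ on the eigenspaces with eigenvalue at least $c_0\eta/m$, and vanish on the others. Put $\hat Z=W^\dagger V$. Since $Z$ is independent of $W$, part (a) gives
$$\mathbb E\|\hat Z-Z\|_2^2\le C\eta m+\Big(\frac m{c_0\eta}\Big)^2\frac{C\eta^3}m\le C\eta m.\qquad∎$$

### B.3 The search tree

Put $T_1=40\Lambda m\eta^{-4}$. Call a leaf of a design tree over the pool *good* if some $g\in\mathbb R^m$ satisfies the following conditions.

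- **(G1)** Each $x_j$ on the path has the label $y_j:=\operatorname{sign}(u_j\cdot g)$.
- **(G2)** $\|\Pi g\|_\infty\le6\sqrt{\log m}$.
- **(G3)** At most $10m$ indices $j\le n$ have $|u_j\cdot g|\le1/\mu$.
- **(G4)** There is a set $I$ of at least $m-C\eta m$ indices, all with $|u_j\cdot g|\le\eta^{-4}/\mu$, such that the Gram determinant of $(u_j)_{j\in I}$ is at least $(c\eta)^m$.

**Lemma 8.** For some pool, there is a tree of depth at most $T_1$ that repeats no example on any path and has at least $M^de^{-Cd\Xi}$ good leaves.

**Proof.** Let $r_i=2^{-i}\eta^3$, and let $J$ be the first index with $r_J<\eta^{-4}/\mu$. Then $1\le J\le2\Lambda$. We define two joint laws of the pool, a standard Gaussian vector $g$, and centers $g_0,\dots,g_J$.

*The law $P$.* Take a Brownian motion in $\mathbb R^m$, independent of the pool. Let $g$ be its value at time $1$, and let $g_i$ be its value at time $\tau_i^2=1-r_i^2$. At stage $i<J$, apply Lemma 7(b) with
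$$G=g_i/\tau_i,\qquad Z=Z_i=(g-g_i)/r_i,\qquad\varepsilon=\Gamma r_i/\tau_i\in[r_i,\eta^2].$$
The signs it needs are $\operatorname{sign}(u_j\cdot g)$. We query them, skipping any example already queried, and obtain an estimate $\hat Z_i$. The expected total number of queries is at most $2Jm\eta^{-4}\le T_1/10$.

Let $\mathcal G$ be the event that there are at most $T_1$ queries, that $\|g-g_J\|_2\le4r_J\sqrt m$, and that (G2)–(G4) hold. By Markov's inequality, the first two conditions and (G3) fail with probability at most $1/10$, $1/16$ and $1/10$. By a union bound, (G2) fails with probability at most $1/100$.

For (G4), apply Lemma 7(a) with $G=g$ and $\varepsilon=\eta^{-4}/\mu$. With probability at least $9/10$, we have $\operatorname{tr}W\le20$, and $W$ has $r\ge m-C\eta m$ eigenvalues of size at least $c_0\eta/m$. Apply the Cauchy–Binet formula to the $r$th elementary symmetric function of the eigenvalues. It gives
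$$\Big(\frac{c_0\eta}m\Big)^r\le\frac{20^r}{r!}\max_I\det\operatorname{Gram}(u_j)_{j\in I},$$
where $I$ ranges over $r$-sets of indices with $w_j>0$. Since $m^r/r!\le e^m$, (G4) follows. Altogether $P(\mathcal G)\ge1/2$.

*The law $Q$.* Under $P$, given the pool, $g$ and $g_0,\dots,g_i$, the Brownian bridge formula says that
$$g_{i+1}\sim\mathcal N\big(g_i+\tfrac34r_iZ_i,\ \tfrac3{16}r_i^2I\big).$$
Define $Q$ by two changes. Draw $g_0$ from its marginal independently of $g$, and replace $Z_i$ by $\hat Z_i$ in this kernel. The queries and $\hat Z_i$ remain the same functions of the pool, $g_i$ and the answers. By the chain rule,
$$D(P\|Q)=m\log\frac1{r_0}+\frac32\sum_{i<J}\mathbb E_P\|Z_i-\hat Z_i\|_2^2\le Cd\,\Xi .$$
Since $P(\mathcal G)\log(1/Q(\mathcal G))\le D(P\|Q)+\log2$, we get $Q(\mathcal G)\ge e^{-Cd\Xi}$.

*Counting leaves.* Under $Q$, the procedure sees $g$ only through the answers. Its other randomness consists of the pool, $g_0$ and the Gaussian noise in the kernels, all independent of $g$. Fix this randomness so that $\mathcal G$ still holds on a set of $g$ of Gaussian measure at least $e^{-Cd\Xi}$.

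The procedure is now a deterministic tree, which we cut at depth $T_1$. Every $g$ for which $\mathcal G$ holds reaches a good leaf, and this leaf determines $g_J$. All such $g$ that reach one leaf therefore lie in a ball of radius $4r_J\sqrt m$. This ball has Gaussian measure at most $(Cr_J)^m$. So the number of good leaves is at least
$$e^{-Cd\Xi}(\mu\eta^4/C)^m\ge M^de^{-Cd\Xi},$$
where we used $M^{d-m}=M^2\le4^d$. ∎

### B.4 From a leaf to a basis

Put $h=\log(T_1/m)$, so that $1\le h\le C\log\Lambda$. The *auxiliary examples* are $e_i+e_{d-1}$ for $i\ne d-1$, $e_i+e_d$ for $i\le m$, and $e_d$. They lie in $\mathcal X_s$ because $s\ge2$.

**Lemma 9.** For each good leaf there are a vector $v\in\mathbb R^d$ and a $d\times d$ matrix $A$, whose rows are pool or auxiliary examples, such that
$$\|v\|_\infty\le\frac B2,\qquad\sum_{j\in\text{path}}e^{-y_jx_j\cdot v}\le Cd,\qquad\|Av\|_\infty\le h,\qquad|\det A|\ge s^{d/2}e^{-Cd\Xi}.$$

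**Proof.** Take $g$ and $I$ from the definition of a good leaf. Let $b=B/20$ and
$$\theta^\circ=\Big(\frac{(h+1)\mu}\ell\,\Pi g,\ 3b,\ -2b\Big).$$
Then $x_j\cdot\theta^\circ=(h+1)\mu\,u_j\cdot g$. By (G2), the first $m$ coordinates of $\theta^\circ$ have absolute value at most $CB\Lambda^{-3/2}\log\Lambda\le b$.

*The polyhedron.* Define $\mathcal P\subseteq\mathbb R^d$ by two families of constraints. For each $j$ on the path or in $I$, require
$$y_jx_j\cdot\theta\ge h\ \text{ if }|u_j\cdot g|>1/\mu,\qquad y_jx_j\cdot\theta\ge-1\ \text{ otherwise}.$$
Also require
$$\theta_i+\theta_{d-1}\ge0\ \ (i\ne d-1),\qquad\theta_i+\theta_d\le0\ \ (i\le m),\qquad\theta_d\le0 .$$
There are at most $Cd\Lambda^5$ constraints, and $\theta^\circ$ satisfies each with slack at least $1/20$. The second family forces $\|\theta\|_\infty=\theta_{d-1}$ on $\mathcal P$, so $\mathcal P$ contains no line. By (G3), every $\theta\in\mathcal P$ satisfies
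$$\sum_{j\in\text{path}}e^{-y_jx_j\cdot\theta}\le T_1e^{-h}+10em\le Cd .$$

*A large set of objectives.* The Gram matrix of $(x_j)_{j\in I}$ dominates that of $(\Pi x_j)_{j\in I}$. By (G4) and Cauchy–Binet, the matrix with rows $(x_j)_{j\in I}$ has a maximal minor whose square is at least $2^{-d}(k/2)^{|I|}(c\eta)^m$. Let $I'$ be the set of coordinates in $\{1,\dots,d\}$ outside this minor. Then $|I'|=d-|I|\le C\eta d$. Consider the parallelepiped
$$\Omega=\Big\{\frac{2d}be_{d-1}+\sum_{j\in I}t_j\frac{\eta^4y_jx_j}{h+1}+\sum_{i\in I'}t_i'\frac{e_i}b\ :\ t_j,t_i'\in[0,1]\Big\}.$$
Since $k\ge s/3$ and $b\sqrt s\le M$,
$$\operatorname{vol}\Omega\ge s^{d/2}e^{-Cd\log\Lambda}(b\sqrt s)^{-|I'|}\ge s^{d/2}e^{-Cd\Xi}.\tag{11}$$
For $\omega\in\Omega$ and $\theta\in\mathcal P$, the constraints and (G4) give
$$\omega\cdot\theta\ge d\|\theta\|_\infty/b-d,\qquad\omega\cdot\theta^\circ\le6d+|I|+3|I'|\le9d .$$
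So $\omega\cdot\theta$ attains its minimum over $\mathcal P$ at a vertex $v$. This vertex satisfies $\|v\|_\infty\le10b=B/2$ and $\omega\cdot(\theta^\circ-v)\le10d$.

*Covering $\Omega$.* By linear programming duality, $\omega=\sum_{i=1}^d\alpha_ia_i$ with $\alpha_i\ge0$, where the $a_i$ are the inward coefficient vectors of $d$ linearly independent constraints that are tight at $v$. The slack at $\theta^\circ$ gives $a_i\cdot(\theta^\circ-v)\ge1/20$. Hence $\sum_i\alpha_i\le200d$.

Thus $\omega$ lies in the simplex with vertices $0$ and $200d\,a_i$. Its volume is at most $C^d|\det A|$, where the rows of $A$ are the examples $\pm a_i$. There are at most $(C\Lambda^5)^d$ choices of $d$ constraints, and the simplices that arise cover $\Omega$. By (11), one of them has $|\det A|\ge s^{d/2}e^{-Cd\Xi}$. Its constraints are tight at its vertex $v$, so $\|Av\|_\infty\le h$. ∎

### B.5 Completing the proofs

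**Proof of Proposition 5.** Extend each good leaf of the tree in Lemma 8 by presenting each row of its matrix $A$ exactly $q$ times. Claims 1 and 2 hold, since $n+2d\le dM/2$.

Fix a good leaf. Let $\xi$ be uniform on $[-\frac1{2\sqrt s},\frac1{2\sqrt s}]^d$, a cube of volume $s^{-d/2}$. Then $v+\xi\in\Theta$. For every $x\in\mathcal X_s$, we have $\mathbb Ee^{\pm x\cdot\xi}\le2$ and $\mathbb E|x\cdot\xi|\le1$. By Markov's inequality, there is a set $U\subseteq\Theta$ of volume at least $s^{-d/2}/2$ on which
$$\sum_{j\in\text{path}}e^{-y_jx_j\cdot\theta}\le Cd\qquad\text{and}\qquad\|A\theta\|_1\le(h+4)d .$$
The first inequality gives $p_\theta(\text{path})\ge e^{-Cd}$ on $U$. By Lemma 2, the descendants of this leaf contribute at least
$$e^{-Cd}\,(\sqrt q/24)^d\,|\det A|\operatorname{vol}(U)\,e^{-(h+4)d}\ge q^{d/2}e^{-Cd\Xi}$$
to $S(\mathcal T)$. Summing over the good leaves proves claim 3. ∎

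**Proof of Theorem 4.** Consider $R_T$ first. If $M<M_0$, then (4) suffices. Otherwise $s\ge2$ and $N/d\ge(d+1)/2\ge\sqrt s$. So we may shrink $\Theta$ to the cube of half-width $M/\sqrt s\ge1$.

Put $\eta=\max\{1/\Lambda,(80d\Lambda/T)^{1/4}\}$. If $\eta>1/20$, then $\Lambda(d\Lambda/T)^{1/4}\ge c\log M$, and (4) again suffices. Otherwise, apply Proposition 5 with $q=\lfloor T/(2d)\rfloor$, and then Lemma 1(a).

For $F_T$, (4) suffices if $M_T<2M_0$. Otherwise, choose the parameters of Proposition 5 as follows.

- If $M_T\ge\sqrt s$, use sparsity $s$ and weight bound $M_T/\sqrt s$.
- If $M_T<\sqrt s$, use sparsity $\lfloor M_T^2\rfloor$ and weight bound $1$.

In both cases the proposition applies, with its $M$ equal to some $M'\in[M_T/2,M_T]$. Take $\eta=1/(3+\log M')$ and $q=\lfloor T/(dM_T)\rfloor\ge1$. Then $(q+1)dM'/2\le T$, and Lemma 1(b) gives
$$F_T\ge d\log M_T+\frac d2\log\frac T{dM_T}-Cd\log\Lambda_T.\qquad∎$$

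## Appendix C. Proof of Theorem 6

We prove four bounds. The first and third use only $\|x_t\|_2\le\sqrt s$.

**1. $R_T$ in terms of $B\sqrt s$.** Let $p_0$ be the uniform prior on $\{\|\theta\|_1\le2dB\}$, a set of volume at most $(4eB)^d$. For $\theta^*\in\Theta$, let $Q$ be uniform on $\theta^*+[-a,a]^d$, where $a=\sqrt{d/(sT)}\le1$.

By Jensen's inequality, the regret of the mixture against $\theta^*$ is at most $D(Q\|p_0)$ plus the mean excess loss under $Q$. Since $\psi''\le1/4$, this is at most
$$d\log\frac{2eB}a+\frac{Tsa^2}{24}\le\frac d2\log\frac Td+d\log(B\sqrt s)+Cd .$$

**2. $R_T$ in terms of $N/d$.** Let $K=\lceil\sqrt{T/d}\rceil$. Use the uniform prior on the vertices of the arrangement of hyperplanes $\{x\cdot\theta=\kappa_l\}$, for nonzero $x\in\mathcal X_s$ and $l\le K$. There are at most $\binom NdK^d$ vertices.

For any data, replace $\psi$ by $\psi_K$ in the total loss. The result is nonnegative, and it is affine on each closed cell of the arrangement. The cells contain no lines, because $\mathcal X_s$ spans $\mathbb R^d$. So the minimum is attained at a vertex. By Lemma 3(a), the true loss at this vertex exceeds the infimum over $\mathbb R^d$ by at most $\pi^2T/K^2\le\pi^2d$. Hence
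$$R_T\le d\log\frac{eN}d+d\log K+\pi^2d\le\frac d2\log\frac Td+d\log\frac Nd+Cd .$$

**An inequality for fixed designs.** Fix $x^T$, and put $\tau(y)=\sum_{t:y_t=1}x_t$. Consider any loss of the form $L_y(\theta)=\Psi(\theta)-\theta\cdot\tau(y)$, and let $\theta_y$ minimize it over a set that does not depend on $y$. Adding the nonnegative quantity $L_{y'}(\theta_y)-L_{y'}(\theta_{y'})$ gives
$$L_y(\theta_{y'})-L_y(\theta_y)\le(\theta_y-\theta_{y'})\cdot(\tau(y)-\tau(y')).\tag{12}$$
Note also that if one weight vector is within $Cd$ of the optimal true loss for every $y$ in some class, then this class contributes at most $e^{Cd}$ to the sum in (3).

**3. $F_T$ in terms of $B\sqrt s$.** By the volume bound in step 1, $\Theta$ is covered by at most $(4e)^d$ grid cubes of side $B$. It suffices to treat one closed cube $\Theta'$. Let $\theta_y$ minimize the true loss over $\Theta'$, and let $a^2=dB/(T\sqrt s)$.

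Classify $y$ by the unit grid cube that contains $\theta_y/a+a\tau(y)$. Since $\alpha\cdot\beta\le\|\alpha+\beta\|_2^2/4$, the right side of (12) is at most $d/4$ within a class.

The occupied cubes lie in a translate of the zonotope generated by the vectors $ax_t$ and $(B/a+2)e_i$. The volume of a zonotope is the sum of the absolute determinants of all $d$-subsets of its generators. By Hadamard's inequality, this is at most
$$\frac{\big(aT\sqrt s+d(B/a+2)\big)^d}{d!}\le\Big(4e\sqrt{B\sqrt s\,T/d}\Big)^d .$$
Thus $F_T\le\frac d2\log\frac Td+\frac d2\log(B\sqrt s)+Cd$.

**4. $F_T$ in terms of $N'=\min\{N,T\}$.** The design contains at most $N'$ distinct examples $x$, with multiplicities $n_x\ge1$. Put
$$L=3+\log(N'/d),\qquad J=4\lceil\sqrt{N'/d}\rceil,\qquad K_x=J\lceil\sqrt{n_x}\rceil .$$
Note that $\sum_x\lceil\sqrt{n_x}\rceil\le2\sqrt{N'T}$. Replace $\psi$ by $\psi_{K_x}$ on example $x$. By Lemma 3(a), this changes the total loss by at most $\pi^2N'/J^2\le d$.

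Let $\theta_y$ minimize the modified loss over $\mathbb R^d$. A minimizer exists because this loss is piecewise linear and nonnegative. By optimality, $\tau(y)=\sum_xn_xp_xx$ for some subgradients $p_x$ of $\psi_{K_x}$ at $z_x=x\cdot\theta_y$. With primes denoting the same quantities for $y'$, the right side of (12) equals
$$\sum_xn_x(z_x-z_x')(p_x-p_x').\tag{13}$$

A *wall* is a pair consisting of an example $x$ and a knot $\kappa$ of $\psi_{K_x}$. The sign of $y$ on this wall is the sign of $x\cdot\theta_y-\kappa$. We use the standard fact that $w\ge d$ affine functions on $\mathbb R^d$ have at most $(Cw/d)^d$ sign patterns.

For each $x$, mark the first knot and every $J$th knot, which includes the last. This marks at most $3\sqrt{N'T}$ walls. Group the label sequences by their signs on the marked walls. Within a group, at most $J$ walls of each $x$ have nonconstant sign. So a group has at most $(CN'J/d)^d\le e^{CdL}$ sign patterns on all the walls.

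Now sample each wall independently with probability $\min\{1,C_1L^2/J\}$. Say that a group *fails* if two of its patterns differ on more than $dJ/L$ walls but agree on the sample. For a large absolute constant $C_1$, a union bound shows that each group fails with probability at most $1/10$. By Markov's inequality, there is a sample of size at most $CL^2\sqrt{N'T}$ for which the failing groups carry at most half of the sum in (3).

Split each remaining group into classes by the signs on this sample. For $y$ and $y'$ in one class, let $j_x$ be the number of knots that separate $z_x$ and $z_x'$. Then $j_x\le J$ and $\sum_xj_x\le dJ/L$. By Lemma 3(b), (13) is at most
$$C\sum_x\frac{n_xj_x^2\log(2+J)}{K_x^2}\le\frac{CL}J\sum_xj_x\le Cd .$$
So each class contributes at most $e^{Cd}$. There are at most $(CL^2\sqrt{N'T}/d)^d$ classes, and therefore
$$F_T\le\frac d2\log\frac Td+\frac d2\log\frac{N'}d+Cd\log L .$$

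Steps 1 and 2 give the bound on $R_T$. For $F_T$, use step 3 if $M_T=B\sqrt s$. Otherwise $M_T=N'/d$ and $L=\Lambda_T$, and step 4 applies. ∎
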